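# Extra-Gradient and Optimistic Gradient Descent Are Infinitely Often Polynomially Faster than $1/\sqrt T$: The Exact Exponent in Every Dimension $d\ge 9$

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonakopoulos, Farina and Cevher proved that, on every monotone Lipschitz variational inequality in $\mathbb R^d$, the last iterates of extra-gradient and optimistic gradient descent-ascent have gap $o(1/\sqrt T)$, and gap $o(1/\sqrt{T\log T})$ along a subsequence. Under the same hypotheses, we replace the logarithm by a power of $T$. We give an explicit exponent $\beta_d>1/2$ such that, for every $\beta<\beta_d$, the gap and the tangent residual are $o(T^{-\beta})$ along a subsequence. The result covers arbitrary closed convex constraints and both constant and AdaGrad-type step sizes. For the residual, $\beta_d$ is exactly optimal in every dimension $d\ge9$. For the gap, it is optimal to within $2/d$ when $d\ge15$.

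## 1. Introduction

Monotone variational inequalities (VIs) contain convex minimization, convex-concave saddle-point problems and equilibrium computation in zero-sum games. Their standard solvers are the extra-gradient method (EG) [14] and its single-call variant, optimistic gradient descent-ascent (OGDA) [17]. Averaged EG iterates converge at rate $\mathcal O(1/T)$ [16]. The last iterates of both methods converge at rate $\mathcal O(1/\sqrt T)$ [6, 10, 11]. Two earlier results frame our work.

- Golowich, Pattathil, Daskalakis and Ozdaglar [9] proved an $\Omega(1/\sqrt T)$ lower bound for the last iterate of EG. Their instance depends on the horizon $T$.
- Antonakopoulos, Farina and Cevher [1] fixed the instance and let $T$ grow. They obtained the rate $o(1/\sqrt T)$, with a further factor $\sqrt{\log T}$ gained along a subsequence.

The argument of [1] rests on the summability of the squared residuals. It makes no use of the dimension, and summability alone gives no exponent above $1/2$.

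**Contributions.** Our main result is the following.

> *On every monotone Lipschitz VI in $\mathbb R^d$, EG and OGDA beat $1/\sqrt T$ infinitely often by a power of $T$ that depends only on $d$.*

1. We prove the subsequence rate $o(T^{-\beta})$ for all $\beta<\beta_d$, for constant step sizes and for the adaptive step size of [1] (Theorem 2). Here $\beta_d=3/4$ for $d\le8$, and $\beta_d-1/2\sim(\log d)/d$.
2. For every $d\ge9$ and $\beta>\beta_d$, we construct one operator on $\mathbb R^d$ whose residual is at least $cT^{-\beta}$ at *every* large $T$ (Theorem 3). This determines the optimal exponent, whose formula depends on the parity of $d$.
3. We show that subsequences are necessary: over all $T$, the rate $o(1/\sqrt T)$ cannot be improved, even in the plane (Proposition 4).

## 2. Problem Setup and Notation

### 2.1. The Variational Inequality Problem

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\mathcal A:\mathcal X\to\mathbb R^d$. The problem is to

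$$\text{find }x^*\in\mathcal X\text{ with }\langle\mathcal A(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X.\tag{VI}$$

We assume that a solution exists and that the following hold for all $x,x'\in\mathcal X$, with the Euclidean norm.

- *Monotonicity*: $\langle\mathcal A(x)-\mathcal A(x'),x-x'\rangle\ge0$.
- *Lipschitz continuity*: $\|\mathcal A(x)-\mathcal A(x')\|\le L\|x-x'\|$.

### 2.2. Restricted Gap Function and Tangent Residual

Let $\mathcal C\subseteq\mathcal X$ be a compact set containing a solution $x^*$, and let $\mathcal N_{\mathcal X}$ denote the normal cone. For $x\in\mathcal X$, put

$$\operatorname{Gap}_{\mathcal C}(x)=\sup_{z\in\mathcal C}\langle\mathcal A(z),x-z\rangle,\qquad r(x)=\min_{\zeta\in\mathcal N_{\mathcal X}(x)}\|\mathcal A(x)+\zeta\|.$$

The choice $z=x^*$ and the inequality $\langle\mathcal A(z),x-z\rangle\le\langle\mathcal A(x)+\zeta,x-z\rangle$ give

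$$0\le\operatorname{Gap}_{\mathcal C}(x)\le r(x)\sup_{z\in\mathcal C}\|x-z\|.\tag{1}$$

### 2.3. The Methods and Their Known Last-Iterate Rates

We write $x_t$ for the base state and $y_t$ for the leading state, denoted $x^{(t)}$ and $x^{(t+1/2)}$ in [1]. Starting from $x_1,y_0\in\mathcal X$, both methods read

$$y_t=\Pi_{\mathcal X}(x_t-\gamma_tg_t),\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\gamma_t\mathcal A(y_t)).$$

EG uses $g_t=\mathcal A(x_t)$, and OGDA uses $g_t=\mathcal A(y_{t-1})$. Set $\nu=1$ for EG and $\nu=2$ for OGDA. We consider two step-size policies:

$$\gamma_t\equiv\gamma\in\big(0,1/(\nu L)\big),\tag{Constant}$$

$$\gamma_t=\Big(\gamma_0+\sum_{j=1}^{t-1}j\|x_{j+1}-y_j\|^2\Big)^{-1/2},\qquad\gamma_0>0.\tag{Adapt}$$

For constant $\gamma\le1/(\sqrt{32}L)$ and for (Adapt), Theorems 3 and 4 of [1] state that

$$\lim_{T\to\infty}\sqrt T\operatorname{Gap}_{\mathcal C}(x_T)=0,\qquad\liminf_{T\to\infty}\sqrt{T\log T}\operatorname{Gap}_{\mathcal C}(x_T)=0,\tag{2}$$

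and likewise for $y_T$.

## 3. Polynomially Faster Rates for the Last Iterate of EG and OGDA

We ask the following question.

> *What is the largest power of $T$ that can replace $\sqrt{T\log T}$ in (2)?*

For $d\ge8$, let $m=\lfloor d/2\rfloor$ and define

$$\Gamma_d(\lambda)=\begin{cases}\lambda^{m-1},&d\text{ odd},\\ \max\{\lambda^{m-2},\ \lambda^{m-1}-2\},&d\text{ even},\end{cases}\qquad\quad\beta_d=\min_{\lambda\ge1}\frac{2+\lambda\Gamma_d(\lambda)}{2+2\Gamma_d(\lambda)}.$$

Equivalently,

$$\beta<\beta_d\iff(\beta-\lambda/2)\,\Gamma_d(\lambda)<1-\beta\ \text{ for all }\lambda\ge1.\tag{3}$$

For $d<8$, set $\beta_d=3/4$.

**Proposition 1.** *The sequence $\beta_d$ is non-increasing and exceeds $1/2$. We have $\beta_8=3/4>\beta_9=\beta_{10}$, while $\beta_d<\beta_{d-1}$ for all large even $d$. For odd $d\ge9$, the number $\beta_d$ solves $(2\beta)^m(1-1/m)^{m-1}=2m(1-\beta)$. Finally,*

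$$\beta_d=\frac12+\frac{\log(ed/2)}{d}+\mathcal O\Big(\frac{\log^2d}{d^2}\Big).$$

For example, $\beta_9\approx0.743$, $\beta_{27}\approx0.639$ and $\beta_{101}\approx0.550$.

### 3.1. Faster Rates with Constant and Adaptive Step Sizes

**Theorem 2.** *Let $x_t,y_t$ be the iterates of EG or OGDA, run with (Constant) or (Adapt). For every $\beta<\beta_d$,*

$$\liminf_{T\to\infty}T^\beta\big(r(x_T)+r(y_T)\big)=0.$$

*Moreover, for every compact $\mathcal C\subseteq\mathcal X$ containing a solution,*

$$\liminf_{T\to\infty}T^\beta\operatorname{Gap}_{\mathcal C}(x_T)=\liminf_{T\to\infty}T^\beta\operatorname{Gap}_{\mathcal C}(y_T)=0.$$

The proof, in Appendices D and E, has three steps. First, a bounded trajectory that moves much faster than $1/T$ must oscillate, and the methods damp oscillations of period much shorter than $\sqrt T$. Persistently slow convergence therefore requires a succession of longer and longer periods.

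Second, monotonicity makes each oscillation occupy two dimensions. Later oscillations can reuse them only at a polynomially smaller amplitude. In even dimension the oscillations may fill the whole space, and then the distance to the solution must shrink as well.

Third, a volume potential shows that these losses cannot be sustained when $\beta<\beta_d$.

### 3.2. Matching Lower Bounds

In the next two results, $\mathcal X$ is the whole space, $\mathcal C$ is any compact neighborhood of $0$, and $y_0=x_1$. Both methods use the constant step size $\gamma$.

**Theorem 3.** *Let $d\ge9$, $\beta>\beta_d$ and $\gamma,L>0$. There are a monotone $L$-Lipschitz operator on $\mathbb R^d$ with $\mathcal A(0)=0$, a point $x_1$ and a constant $c>0$ such that both EG and OGDA satisfy*

$$\min\{r(x_T),r(y_T)\}\ge cT^{-\beta}\quad\text{for all large }T.$$

*If also $\beta\le1/\sqrt2$, which is possible for $d\ge15$, then $\operatorname{Gap}_{\mathcal C}(x_T)\ge cT^{-\beta-2/d}$ for all large $T$.*

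The first assertion of (2), by contrast, is already optimal.

**Proposition 4.** *Let $\gamma,L>0$, and let $\epsilon_T>0$ tend to zero. There is a monotone $L$-Lipschitz operator on $\mathbb R^2$ with $\mathcal A(0)=0$ such that, for both methods and every $x_1\ne0$,*

$$\limsup_{T\to\infty}\sqrt T\operatorname{Gap}_{\mathcal C}(x_T)/\epsilon_T=\infty.$$

## 4. Conclusions

Finite dimension alone gives EG and OGDA a polynomial gain along a subsequence, and $\beta_d$ is the optimal residual exponent for every $d\ge9$. We have not determined the optimal exponent for $d\le8$, the behavior at $\beta=\beta_d$, or the exact exponent of the gap. Our lower bounds concern constant step sizes, so it remains open whether (Adapt) does strictly better.

## Appendix A. Further related work

After [1], the rate $o(1/\sqrt T)$ was obtained by a Lyapunov analysis in [21], and for parameter-free variants and locally Lipschitz operators in [18]. The exponent in these works remains $1/2$. Linear rates hold under error bounds [20], which we do not assume.

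In infinite-dimensional Hilbert spaces, fixed instances often attain the worst-case exponent [5, 7, 12]. The closest precedent for a finite-dimensional gain is due to Siegel and Wojtowytsch [19]. They gain a logarithm in a lower limit for convex gradient flows, and show that the upper limit cannot be improved. Their proof uses the finite length of the trajectory, which rotating monotone dynamics need not have.

We borrow several tools. Proposition 7(a) is the enlargement view of EG from [15]. Proposition 7(d) is a version of the descent inequalities of [6], and Proposition 8 follows the strategy of [1]. We include proofs to cover our step sizes. Correlations between shifted orbits, used in Proposition 9, are classical in nonlinear ergodic theory [4]. Prescribing an orbit and then extending the map is the method of [8]; see also [3]. The list in Appendix E is updated as in patience sorting [2].

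## Appendix B. Preliminaries

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. Constants may depend on the instance, the run and fixed parameters, but never on time indices. We identify $\mathbb C$ with $\mathbb R^2$ and use the real inner product.

**Proof of Proposition 1.** The fraction defining $\beta_d$ is the mean of $1$ and $\lambda/2$ with weights $1$ and $\Gamma_d(\lambda)$. It exceeds $1/2$, equals $3/4$ at $\lambda=1$, and exceeds $3/4$ for $\lambda\ge3/2$. On $[1,3/2]$ it decreases as $\Gamma_d$ increases, and $\Gamma_d$ is non-decreasing in $d$. On that interval, $\Gamma_8=\lambda^2$ and $\Gamma_9=\Gamma_{10}=\lambda^3$. Now

$$(3/4-\lambda/2)\lambda^2\le1/4\qquad(\lambda\ge0),\tag{4}$$

whereas $(3/4-\lambda/2)\lambda^3>1/4$ just to the right of $1$. Hence $\beta_8=3/4>\beta_9=\beta_{10}$.

For odd $d\ge9$, the maximum of $(\beta_d-\lambda/2)\lambda^{m-1}$ on $[1,\infty)$ is $1-\beta_d$, and it is not attained at $1$. It is therefore attained at the critical point $\lambda=2\beta_d(1-1/m)$, which gives the stated equation. Taking logarithms,

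$$m\log(2\beta_d)=1+\log m+\log(2-2\beta_d)+\mathcal O(1/m).$$

This gives first $2\beta_d-1=\mathcal O(\log m/m)$ and then the expansion, which extends to even $d$ by monotonicity. At the same critical point, $\lambda^{m-1}(\lambda-1)\sim\log m$. Thus $\Gamma_{d+1}(\lambda)>\Gamma_d(\lambda)$, and so $\beta_{d+1}<\beta_d$, for large odd $d$. ∎

For the lower bounds we may rescale the operator by $\gamma$. It then suffices to take $\gamma=1$ and construct a monotone $1/\kappa$-Lipschitz operator, where $\kappa\ge10$ is given.

For a sequence $(x_t)$, put $v_t=x_{t-1}-x_t$, $\Delta_t=v_t-v_{t-1}$ and

$$Q(t,s)=\langle v_t-v_s,x_t-x_s\rangle-(\kappa+1)\|v_t-v_s\|^2-\|\Delta_t\|^2-\|\Delta_s\|^2.$$

**Proposition 5.** *Suppose that $x_t\to0$ and $Q(t,s)\ge0$ for all $s>t\ge t_0$. There is a monotone $1/\kappa$-Lipschitz operator with $\mathcal A(0)=0$ for which $(x_t)_{t\ge t_0}$ is the orbit of both EG and OGDA with unit step size. Along this orbit, $\mathcal A(x_t)=v_t$ and $\mathcal A(y_t)=v_{t+1}$.*

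**Proof.** Assign the value $v_t$ to both points $x_t$ and $x_t+\Delta_t$. By Young's inequality and $Q\ge0$, any two assigned pairs $(z,v),(z',v')$ satisfy $\langle v-v',z-z'\rangle\ge\kappa\|v-v'\|^2$. Hence $z\mapsto z-2\kappa v$ is well defined and $1$-Lipschitz.

By Kirszbraun's theorem [13], a $1$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a $1$-Lipschitz extension $S$ to $\mathbb R^d$. The operator $\mathcal A=(I-S)/(2\kappa)$ is monotone and $1/\kappa$-Lipschitz, and $\mathcal A(0)=0$ by continuity.

Inductively, both methods have $g_t=v_t$. Thus $y_t=x_t-v_t=x_{t+1}+\Delta_{t+1}$, so $\mathcal A(y_t)=v_{t+1}$ and the next base state is $x_{t+1}$. ∎

## Appendix C. On the Lower Bounds

### C.1. The orbit

In Theorem 3 we may assume $\beta<3/4$. Fix $\alpha\in(\beta_d,\beta)$. By the definition of $\beta_d$, one of the following holds for some $\lambda\in[1,2\alpha]$:

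- **Case I:** $(\alpha-\lambda/2)\lambda^{n-1}>1-\alpha$, where $n=\lfloor(d-1)/2\rfloor\ge4$.
- **Case II:** $(\alpha-\lambda/2)(\lambda^{n-1}-2)>1-\alpha$, where $d=2n$.

Choose $\lambda$ to maximize the left side, and put $\epsilon=\alpha-\lambda/2$. Neither endpoint satisfies the inequality, so $1<\lambda<2\alpha$. Differentiation gives $\epsilon=\alpha/n$ in Case I and $\epsilon\le\alpha/n$ in Case II. In particular, $\epsilon<2/d$. Fix $\eta>0$ with $\alpha+2\eta\le\beta$ and $\lambda\eta<\epsilon(\lambda-1)$.

Define

$$T_k=e^{\lambda^k},\qquad\omega_k=T_k^{-1/2},\qquad\sigma_k=T_{k-1}^{-\epsilon},$$

so that $\omega_k\sigma_k=T_{k-1}^{-\alpha}$. Let $Z_k=1$ in Case I and $Z_k=\sigma_{k+1}$ in Case II. Then

$$T_k^{1-\alpha}\sigma_{k+n}=o(Z_k^2),\qquad\sigma_{k+n}(1+\omega_{k+n}T_k)=o(Z_k).\tag{5}$$

The first relation restates the inequality of the relevant case. The second holds in Case I because $\alpha\lambda^{n-1}>n(1-\alpha)>1$, and in Case II because $\lambda^{n-1}>2$.

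Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $B=8\kappa+266$ and

$$P_k(t)=\sigma_kt^{-\eta}\Big(1+\frac t{T_{k-1}}\Big)^{-\alpha},\qquad\tilde p_k(t)=P_k(t)\,\chi\Big(\frac t{8T_{k-n}}\Big)\Big(1-\chi\Big(\frac t{T_k}\Big)\Big).$$

The *envelope* $P_k$ satisfies $(-1)^jP_k^{(j)}(t)\asymp P_k(t)t^{-j}$ for $j\le2$. Also $P_k(2t)\asymp P_k(t)$ and $\omega_kP_k(t)\le t^{-\alpha-\eta}$.

*Pulse $k$* is the complex sequence $\tilde p_k(t)e^{-B\omega_k^2t+i\omega_kt}$. It and its first two differences vanish outside $J_k=[8T_{k-n},3T_k]$.

For all large $k$, place pulse $k$ in coordinate $k\bmod n$ of $\mathbb C^n$. Pulses in the same coordinate have disjoint intervals $J_k$. In Case I, add one real coordinate $t^{-\eta}$, called the *drift*, and a zero coordinate if $d$ is even. This defines $x_t\in\mathbb R^d$ with $x_t\to0$.

### C.2. A single pulse

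Fix integers $t<s$ with $t$ large, and put $h=s-t$ and $\varrho=\min\{1,h/t\}\ge1/t$. Let $Q_k$ be the value of $Q(t,s)$ for pulse $k$ alone. It vanishes if $t>3T_k$. Otherwise, call the pulse

- *young* if $t<17T_{k-n}$;
- *mature* if $17T_{k-n}\le t\le T_k/k$;
- *old* if $T_k/k<t\le3T_k$.

**Proposition 6.** *Let $\mathcal E_k=\varrho^2P_k(t)^2/t$. Then $Q_k\ge c\mathcal E_k$ for a mature pulse, $Q_k\ge-C\mathcal E_k$ for an old pulse, and $Q_k\ge-C(1+\omega_kT_{k-n})^2\mathcal E_k$ for a young pulse.*

**Proof.** Drop the index $k$, and write $P=P_k(t)$ and $\vartheta=\omega^2t+1/t\le4$. Set

$$p_j=e^{-B\omega^2j}\tilde p(j),\quad q_j=e^{-B\omega^2j}\big(\tilde p(j-1)-\tilde p(j)\big),\quad w_j=p_je^{i\omega j},\quad f_j=q_je^{i\omega j}.$$

As functions of a real variable $j\ge t-1$, these satisfy $|p|+t|p'|\lesssim P$ and $|q|+t|q'|\lesssim P/t$. The number $\mu=e^{B\omega^2-i\omega}-1$ satisfies $|\mu|\le2\omega$ and $\operatorname{Re}\mu\ge(B-1)\omega^2$. The differences of the pulse $w_j$ are

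$$v_j=\mu w_j+(1+\mu)f_j,\qquad\Delta_j=-\mu^2w_j+(1+\mu)(f_j-f_{j-1}-\mu f_j).\tag{6}$$

Put $W=w_t-w_s$ and $F=f_t-f_s$. Since $|e^{i\omega h}-1|\le2\varrho(1+\omega t)$, we have $|F|^2\lesssim\vartheta\mathcal E$. By (6) and Young's inequality,

$$\langle v_t-v_s,W\rangle\ge(B-2)\omega^2|W|^2+\langle F,W\rangle-C\vartheta\mathcal E,$$
$$|v_t-v_s|^2\le8\omega^2|W|^2+C\vartheta\mathcal E.$$

For $j\in\{t,s\}$, (6) and $\mathcal E\ge P^2/t^3$ give $|\Delta_j|^2\le32\omega^4p_j^2+C\vartheta\mathcal E$. If $\omega h\le1$, then $|W|\ge p_j\sin(\omega h)\ge p_j\omega/2$. If $\omega h>1$, then $\varrho\ge1/(1+\omega t)$, so $\omega^4p_j^2\le\omega^4t(1+\omega t)^2\mathcal E\lesssim\vartheta\mathcal E$. In both cases,

$$|\Delta_j|^2\le128\omega^2|W|^2+C\vartheta\mathcal E.$$

Our choice of $B$ cancels the terms in $\omega^2|W|^2$. Expanding $\langle F,W\rangle$ leaves

$$Q_k\ge(q_t-q_s)(p_t-p_s)+(q_tp_s+q_sp_t)(1-\cos\omega h)-C\vartheta\mathcal E.$$

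The first term is $\mathcal O(\mathcal E)$ and the second is $\mathcal O((1+\omega t)^2\mathcal E)$, which settles the young case. In the other cases $q_t,q_s\ge0$, so the second term is non-negative. This settles the old case.

For a mature pulse, $\vartheta=o(1)$ and the cutoffs equal one on $[t-1,T_k]$. Thus $p$ and $q$ decrease on $[t,T_k]$, with $-p'\gtrsim P/t$ and $-q'\gtrsim P/t^2$ on $[t,2t]$. If $s>T_k$, then $p_s\le p_{2t}$ and $q_s\lesssim P/(kt)=o(q_t)$. For all $s>t$, therefore, $p_t-p_s\gtrsim\varrho P$ and $q_t-q_s\gtrsim\varrho P/t$. ∎

### C.3. Proof of Theorem 3

**Interpolation.** We check that $Q(t,s)\ge0$. Every $o(\cdot)$ refers to $t\to\infty$, uniformly in $s>t$.

For the drift, the differences of positions and of velocities are positive and of orders $\varrho t^{-\eta}$ and $\varrho t^{-1-\eta}$. Also $|\Delta_t|+|\Delta_s|\lesssim\varrho t^{-1-\eta}$. Its contribution is thus at least $c\varrho^2t^{-1-2\eta}$, and we count it as mature, with envelope $t^{-\eta}$.

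Let $Z$ be the largest mature envelope at time $t$. The mature components contribute at least $c\varrho^2Z^2/t$. Moreover,

$$Z\gtrsim Z_kt^{-\eta}\quad\text{whenever }t\le17T_k.\tag{7}$$

In Case I this is due to the drift. In Case II, take the least such $k$. Then pulse $k+1$ is mature and $P_{k+1}(t)\asymp\sigma_{k+1}t^{-\eta}$.

A young pulse has $P_k(t)(1+\omega_kT_{k-n})=o(Z)$ by (5) and (7). An old pulse has

$$P_k(t)\le t^{-\eta}k^\alpha T_k^{1/2-\alpha}=o(t^{-\eta}\sigma_{k+1})=o(Z).$$

At most $2n$ pulses have $Q_k\ne0$. By Proposition 6, their negative contributions total $o(\varrho^2Z^2/t)$.

The form $Q$ is additive over coordinates. The only remaining terms therefore arise when $t\in J_k$ and $s\in J_l$ for two pulses in one coordinate, with $l\ge k+n$. Then $\varrho=1$. Writing $w,v$ for that coordinate, the cross terms are

$$-\langle v_t,w_s\rangle-\langle v_s,w_t\rangle+2(\kappa+1)\langle v_t,v_s\rangle.$$

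By (5)–(7),

$$|w_t|+|v_t|\lesssim Z,\qquad|v_t|\lesssim t^{-\alpha-\eta}+Z/t,\qquad|w_s|\le t^{-\eta}\sigma_{k+n}=o(Z),$$
$$|v_s|\lesssim t^{-\eta}\sigma_{k+n}(\omega_{k+n}+1/T_k)=o(Z/t).$$

Also $t^{-\alpha-2\eta}\sigma_{k+n}\lesssim t^{-1-2\eta}T_k^{1-\alpha}\sigma_{k+n}=o(Z^2/t)$. So the cross terms are $o(Z^2/t)$, and Proposition 5 applies for some $t_0$. Shifting the time index changes only constants.

**Residual.** Let $t\in[T_{k-1},T_k]$, and use the notation of Proposition 6 for pulse $k$. Then $\|\mathcal A(x_t)\|\ge p_t\sin\omega_k\gtrsim t^{-\alpha-\eta}\ge t^{-\beta}$. The same bound holds for $\mathcal A(y_t)=\mathcal A(x_{t+1})$.

**Gap.** Since $\omega_kT_{k-1}\to\infty$, there is an integer $s\in[4T_{k-1},5T_{k-1}]$ for which the angle between $\mu w_s$ and $w_t$ is at most $\omega_k$. For large $k$ we have $x_s\in\mathcal C$. By (6), pulse $k$ contributes at least $cG-\mathcal O(1/s)$ to $\langle\mathcal A(x_s),x_t-x_s\rangle$, where

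$$G=\sigma_ks^{-\eta}t^{-\alpha-\eta}\gtrsim\sigma_kt^{-\beta}\ge t^{-\beta-\epsilon}.$$

The drift contributes $\mathcal O(1/s)$. Any other pulse $l$ with $s\in J_l$ has $k<l\le k+n-2$, so $t\in J_l$ too. It contributes $\mathcal O(T_k^{-\alpha}s^{-\eta}\sigma_{k+1}+1/s)$, and the first term is $o(G)$ because $\lambda\eta<\epsilon(\lambda-1)$.

Finally, $G\gtrsim s^{-\epsilon-\lambda\beta}$, and $\epsilon+\lambda\beta\le2\beta^2-\epsilon(2\beta-1)<1$ when $\beta\le1/\sqrt2$. Thus $1/s=o(G)$, and the gap is at least $ct^{-\beta-2/d}$. ∎

### C.4. Proof of Proposition 4

We choose new parameters. Let $\sigma_1=1$ and $\sigma_{k+1}=\omega_k\sigma_k$. Choose the $\omega_k$ successively, with $\omega_1\le1/8$ and $\omega_{k+1}\le\omega_k/2$, so that $\epsilon_T\le\sigma_k^2/k$ for all $T\ge1/\omega_k$. On $\mathbb C$, define

$$F_k(u)=\frac u{i\omega_k+\sqrt{(|u|^2/\sigma_k^2-\omega_k^2)_+}},\qquad F=\kappa I+\sum_kF_k.$$

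If $x=F_k(u)$, then $|x|\le\sigma_k$ and $u-i\omega_kx$ lies in the normal cone of the disc of radius $\sigma_k$ at $x$. Hence $F_k$ is monotone. The map $F$ is continuous and $\kappa$-strongly monotone, so it is bijective. Its inverse $\mathcal A$ is monotone and $1/\kappa$-Lipschitz, with $\mathcal A(0)=0$.

Let $1/\bar\omega_k=\sum_{j\le k}1/\omega_j$, so that $\omega_k/2\le\bar\omega_k\le\omega_k$. For $|u|\le\omega_k\sigma_k$,

$$|F(u)-(\kappa-i/\bar\omega_k)u|\le2\omega_k\sigma_k.$$

In particular, $|F(u)|>\sigma_k/2$ on the boundary of this disc. By connectedness, $\mathcal A$ maps $\{|x|\le\sigma_k/2\}$ into the disc. Therefore

$$\mathcal A(x)=i\bar\omega_kx+\mathcal O(\omega_k^2\sigma_k)\qquad(|x|\le\sigma_k/2).\tag{8}$$

Proposition 8 below gives $\mathcal A(x_t)\to0$, so $x_t\to0$. Since $\kappa\ge10$, induction gives $|y_{t-1}|\le2|x_t|$, $|y_t|\le1.2|x_t|$ and $|x_{t+1}|\ge0.88|x_t|$.

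For large $k$, consider the last iterate with $|x_t|>\sigma_k/4$. The next one has modulus at least $0.22\sigma_k$. From then on, (8) gives

$$|x_t|^2-|x_{t+1}|^2\le2\langle\mathcal A(y_t),y_t+g_t\rangle\lesssim\omega_k^2\sigma_k^2.$$

Hence $\sigma_k/5\le|x_T|\le\sigma_k/4$ for some $T\gtrsim\omega_k^{-2}$. By (8), the test point $-ix_T$ gives $\operatorname{Gap}_{\mathcal C}(x_T)\gtrsim\omega_k\sigma_k^2\gtrsim k\epsilon_T/\sqrt T$. ∎

## Appendix D. Analysis

We return to a general instance, translated so that $0$ is a solution. The notation of Appendices B and C for orbits is no longer in use.

### D.1. General inequalities

Put

$$a_t=\|x_t-y_t\|,\qquad\delta_t=\|x_{t+1}-y_t\|,\qquad\ell_t=\gamma_t\|\mathcal A(y_t)-g_t\|,$$
$$u_t=(x_t-x_{t+1})/\gamma_t,\qquad w_t=(x_t-y_t)/\gamma_t,\qquad\varepsilon_t=(\ell_t-\delta_t)\delta_t/\gamma_t.$$

Since projections are nonexpansive,

$$\delta_t\le\ell_t\le\gamma_tL\big(a_t+(\nu-1)\delta_{t-1}\big).\tag{9}$$

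The two projections give normal vectors $\zeta_{t+1}=u_t-\mathcal A(y_t)\in\mathcal N_{\mathcal X}(x_{t+1})$ and $\tilde\zeta_t=w_t-g_t\in\mathcal N_{\mathcal X}(y_t)$. Let

$$e_{t+1}=\mathcal A(x_{t+1})-\mathcal A(y_t),\qquad v_{t+1}=\mathcal A(x_{t+1})+\zeta_{t+1}=u_t+e_{t+1}.$$

Note that $\|e_{t+1}\|\le L\delta_t$ and $\gamma_t\|u_t-w_t\|=\delta_t$.

**Proposition 7.** *Let the step sizes be positive and non-increasing, and let $\Phi_t=\gamma_t^2(\|v_t\|^2+(\nu-1)\|e_t\|^2)$. For $t,s\ge2$:*

*(a) $\langle u_t-u_s,y_t-y_s\rangle\ge-\varepsilon_t-\varepsilon_s$ and $\langle u_t,y_t\rangle\ge-\varepsilon_t$;*

*(b) $\|x_{t+1}\|^2\le\|x_t\|^2-a_t^2-\delta_t^2+2\ell_t\delta_t$;*

*(c) $\|v_{t+1}\|^2+\|v_t-u_t\|^2\le\|v_t\|^2+\|e_{t+1}\|^2$;*

*(d) $\Phi_{t+1}\le\Phi_t-\nu^{-1}(1-\nu^2\gamma_t^2L^2)\delta_t^2$.*

**Proof.** For $z\in\mathcal X$,

$$\langle\zeta_{t+1},z-y_t\rangle\le\langle\zeta_{t+1}-\tilde\zeta_t,x_{t+1}-y_t\rangle\le\varepsilon_t.$$

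Together with monotonicity and $\langle\mathcal A(y_t),y_t\rangle\ge0$, this gives (a). Part (b) follows from the identity $\|x_{t+1}\|^2-\|x_t\|^2=\delta_t^2-a_t^2-2\gamma_t\langle u_t,y_t\rangle$. Part (c) is equivalent to $\langle v_t-v_{t+1},u_t\rangle\ge0$, which holds because $\mathcal A+\mathcal N_{\mathcal X}$ is monotone.

For (d), add the non-negative quantities

$$\langle\zeta_t,w_t\rangle,\quad\langle\tilde\zeta_t,u_t-w_t\rangle,\quad-\langle\zeta_{t+1},u_t\rangle,\quad\langle\mathcal A(x_t)-\mathcal A(x_{t+1}),u_t\rangle.$$

Since $\mathcal A(x_t)-g_t=(\nu-1)e_t$, their sum is $\langle v_t,w_t\rangle+\langle w_t+(\nu-1)e_t,u_t-w_t\rangle-\langle v_{t+1},u_t\rangle$. Polarization gives

$$\|v_{t+1}\|^2-\|v_t\|^2\le\|e_{t+1}\|^2-\|v_t-w_t\|^2-\|u_t-w_t\|^2+2(\nu-1)\langle e_t,u_t-w_t\rangle.$$

For EG this implies (d). For OGDA, average it with (c), and use

$$\|v_t-w_t\|^2+\|v_t-u_t\|^2\ge\tfrac12\|u_t-w_t\|^2,\qquad\langle e_t,u_t-w_t\rangle\le\|e_t\|^2+\tfrac14\|u_t-w_t\|^2.$$

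The result is $\|v_{t+1}\|^2-\|v_t\|^2\le\|e_{t+1}\|^2+\|e_t\|^2-\frac12\|u_t-w_t\|^2$, which implies (d). ∎

### D.2. Constant and adaptive step sizes

**Proposition 8.** *Under (Constant) or (Adapt), $\gamma_\infty=\lim\gamma_t$ is positive, and*

$$\sum_tt\big(\delta_t^2+\|u_t-u_{t-1}\|^2\big)<\infty,\qquad\|u_t\|+\|v_t\|+\ell_t\lesssim t^{-1/2},$$
$$\sup_{j\ge t}\|x_j\|^2+\sum_{j\ge t}a_j^2\lesssim\|x_t\|^2+1/t.$$

**Proof.** Suppose first that $\nu\gamma_tL\le q<1$ for all large $t$. By (9), eventually $\ell_t^2\le q^2a_t^2$ for EG and $\ell_t^2\le\frac{q^2}2(a_t^2+\ell_{t-1}^2)$ for OGDA. In both cases,

$$\sum_{t\le T}\ell_t^2\le q^2\sum_{t\le T}a_t^2+\mathcal O(1).$$

Summing (b) and using $2\ell_t\delta_t-\delta_t^2\le\ell_t^2$ gives $\sum(a_t^2+\delta_t^2)<\infty$. Since $\Phi_{t+1}\lesssim a_t^2+\delta_t^2$, also $\sum\Phi_t<\infty$. By (d), $\sum_{j\ge t}\delta_j^2\lesssim\Phi_t$ for large $t$. Hence $\sum t\delta_t^2<\infty$.

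This covers (Constant). Under (Adapt), the conditions $\sum t\delta_t^2<\infty$ and $\gamma_\infty>0$ are equivalent. If they failed, then $\gamma_t\to0$, and the preceding argument would give a contradiction.

Now (b) and (9) give $\|x_{t+1}\|^2\le\|x_t\|^2-\frac12a_t^2+C(\delta_t^2+\delta_{t-1}^2)$. This proves the last assertion and shows that $\sum\|v_t\|^2<\infty$. Multiplying (c) by $t$ and summing yields $\sup t\|v_t\|^2<\infty$ and $\sum t\|v_t-u_t\|^2<\infty$. The remaining claims follow from $v_t=u_{t-1}+e_t$, $a_t\le\gamma_t\|u_t\|+\delta_t$ and (9). ∎

### D.3. The interpolated path

Let $\theta_t=\sum_{j=1}^{t-1}\gamma_j\asymp t$. Let $X$ be the piecewise linear path with $X(\theta_t)=x_t$, and put $U=-X'$, so that $U=u_t$ on $[\theta_t,\theta_{t+1})$. For a function $f$, write $f_h(\theta)=f(\theta+h)$ and $M_hf=\frac1h\int_0^hf_s\,ds$. Define

$$D(\theta)^2=\|X(\theta)\|^2+1/\theta,\qquad K(\theta,\theta')=\langle U(\theta),X(\theta')\rangle+\langle X(\theta),U(\theta')\rangle.$$

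By Proposition 8, $D(\theta)^2\asymp\|x_t\|^2+1/t$ on step $t\ge2$, and $D(\theta')\lesssim D(\theta)$ for $\theta'\ge\theta\ge1$.

The kernel $K$ would vanish if $U$ were a skew-symmetric linear function of $X$. The next result bounds the deviation.

**Proposition 9.** *Uniformly in $s\ge0$ and $T'\ge T\ge1$,*

$$\int_T^\infty|K(\theta,\theta+s)|\,d\theta\lesssim D(T)^2,\qquad\iint_{[T,3T']^2}|K|\lesssim T'D(T)^2.$$

**Proof.** On step $t$ we have $\|X-y_t\|\le a_t+\delta_t$. Put $G=\langle U,X\rangle+\varepsilon_t+\|u_t\|^2+(a_t+\delta_t)^2$ there. Proposition 7(a) and Young's inequality give $G\ge0$ and $K(\theta,\theta')\le G(\theta)+G(\theta')$.

Since $\langle U,X\rangle=-\frac12(\|X\|^2)'$, Proposition 8 and (9) give $\int_T^\infty G\lesssim D(T)^2$. Also, $K(\theta,\theta+s)$ is the derivative of $-\langle X,X_s\rangle$, so its integral over any interval $[T,S]$ is $\mathcal O(D(T)^2)$. The identity $|K|=2K_+-K$ proves the first bound. The second follows from symmetry and integration over $s\in[0,3T']$. ∎

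**Proposition 10.** *For large $T$, $0\le h\le\sqrt T$ and $T\le\theta'\le\theta''$,*

$$\|(X-X_h)(\theta'')\|^2+\gamma_\infty\int_{\theta'}^{\theta''}\|U-U_h\|^2\le\|(X-X_h)(\theta')\|^2+CT^{-1/2}.$$

**Proof.** By summing over dyadic intervals, we may assume $\theta''\le2T$. On step $t$, let $\gamma(\theta)=\gamma_t$ and $\varphi(\theta)=\theta_{t+1}-\theta$, so that $X=x_{t+1}+\varphi U$.

On $[T,3T]$ we have $\|U\|\lesssim T^{-1/2}$ and $\varepsilon_t\lesssim T^{-1/2}\delta_t$. By Proposition 8 and Cauchy–Schwarz, both $\sum\delta_t$ and the total variation of $U$ over this range are $\mathcal O(1)$. Hence Proposition 7(a) gives

$$\int_{\theta'}^{\theta''}\langle U-U_h,X-X_h\rangle\ge\int_{\theta'}^{\theta''}\langle U-U_h,\varphi U-\varphi_hU_h\rangle-CT^{-1/2}.$$

The function $\varphi-\gamma/2$ has mean zero on each step, so it has a bounded primitive. The functions $\langle U-U_h,U\rangle$ and $\langle U-U_h,U_h\rangle$ have supremum $\mathcal O(1/T)$ and variation $\mathcal O(T^{-1/2})$. Integration by parts therefore replaces $\varphi,\varphi_h$ by $\gamma/2,\gamma(\cdot+h)/2$ at a cost $\mathcal O(T^{-1/2})$.

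Since $\gamma$ is monotone, $\int|\gamma-\gamma(\cdot+h)|\le\gamma_1h$. Removing the shift in $\gamma$ thus costs $\mathcal O(h/T)=\mathcal O(T^{-1/2})$. The right integrand becomes $\frac\gamma2\|U-U_h\|^2$, and the left one is the derivative of $-\frac12\|X-X_h\|^2$. ∎

### D.4. Slow convergence forces oscillation

By (1) and the boundedness of the iterates, it suffices to prove the first assertion of Theorem 2. Embedding the problem in $\mathbb R^8$ if necessary, assume $d\ge8$. For the rest of the paper, suppose for contradiction that

$$r(x_t)+r(y_t)\gtrsim t^{-\beta}\quad\text{for all large }t,\qquad\text{where }1/2<\beta<\beta_d\le3/4.$$

Put $V(T)^2=\frac1T\int_T^{2T}\|U\|^2$. We have

$$r(x_t)+r(y_t)\le\|v_t\|+(a_t+\ell_t)/\gamma_t\lesssim\|u_{t-1}\|+\|u_t\|+\delta_{t-1}+\delta_t.$$

Squaring and summing gives $V(T)\gtrsim T^{-\beta}$.

Suppose $H\le\sqrt T$ and $H^2V(T)^2\ge T^{-1/2}$. For each $h\le H$, the mean of $\|X-X_h\|^2$ on $[T,3T/2]$ is at most $2H^2V(T)^2$. Apply Proposition 10 from a point where this mean is not exceeded. Since $M_HU=(X-X_H)/H$, this and Jensen's inequality give

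$$\sup_{\theta\ge2T}\|M_HU(\theta)\|\lesssim V(T),\qquad\int_{2T}^\infty\|U-M_HU\|^2\lesssim H^2V(T)^2.\tag{10}$$

The choice $H=\sqrt T$ is allowed because $\beta<3/4$. It yields

$$V(T')\lesssim V(T)\qquad(T'\ge2T).\tag{11}$$

Given $h>0$, let $\mu_1$ be the signed measure with density $h^{-1}(\mathbf 1_{[0,h]}-\mathbf 1_{[h,2h]})$. Let $\mu_2$ have masses $1,-2,1$ at $0,h,2h$. For $a=1,2$, put

$$p_a(\theta)=\frac1h\int X(\theta+s)\,d\mu_a(s),\qquad q_a(\theta)=\int U(\theta+s)\,d\mu_a(s).$$

Then

$$p_1=M_hM_hU,\qquad p_2=q_1=2(M_hU-M_{2h}U),\qquad q_2=U-2U_h+U_{2h}.$$

In the next proposition, $f\lessapprox g$ means $f\le2^{C\sqrt n}g$.

**Proposition 11.** *For every large integer $n$ there are $T\in[2^n,2^{n+\sqrt n}]$, $h\in[2^{-n^{2/3}}\sqrt T,\,T/2]$ and a set $E\subseteq[T,2T]$ of measure $|E|\gtrapprox T$ such that $D(T)\lessapprox D(2T)$ and, on $E$,*

$$\|U\|,\ \|p_1\|,\ \|p_2\|,\ \|q_2\|\lessapprox V(T),\qquad\|p_2\|\gtrapprox V(T).$$

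**Proof.** The numbers $F_k=V(2^k)D(2^{k+1})$ satisfy $2^{-2k}\lesssim F_k\lesssim1$. Hence $F_k\gtrapprox F_{k-1}$ for some $k\in(n,n+\sqrt n]$. Put $T=2^k$ and $V=V(T)$. Each factor of $F_k$ is at most a constant times the corresponding factor of $F_{k-1}$. Thus $V(T/2)\lessapprox V$ and $D(T)\lessapprox D(2T)$.

Apply (10) at $T/2$ with $H=2^{-n^{2/3}}\sqrt T$, which is allowed since $\beta<3/4$. We get $\|M_HU\|\lessapprox V$ on $[T,\infty)$ and $\int_T^{2T}\|U-M_HU\|^2=o(TV^2)$. Consequently, $\|M_HU\|\ge V/2$ on a subset of $[T,2T]$ of measure $\gtrapprox T$.

Choose $J$ with $2^JH\in(T/2,T]$. Since $X$ is bounded, $\|M_{2^JH}U\|\lesssim1/T=o(V)$. Telescope over the $J=\mathcal O(n)$ scales between $H$ and $2^JH$. By pigeonhole, some $h=2^jH$ with $0\le j<J$ has $\|M_hU-M_{2h}U\|\ge V/(4J)$ on a set $E$ of measure $\gtrapprox T$. This is the lower bound on $p_2$.

Since $M_hU$ is an average of forward shifts of $M_HU$, the upper bounds on $p_1$ and $p_2$ hold. Finally, $\int_T^{3T}\|U\|^2\lesssim TV^2$ by (11). Chebyshev's inequality gives the bounds on $U$ and $q_2$ after discarding at most half of $E$. ∎

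### D.5. Counting dimensions

Fix $\rho>1$ and let $\mathcal G=\{1,\rho,\rho^2,\dots\}$. For $\tau\in\mathcal G$, apply Proposition 11 with $n=\lfloor N\tau\rfloor$. By a diagonal argument, there is a sequence $N\to\infty$ along which, for every $\tau\in\mathcal G$,

$$T=2^{N\tau+o(N)},\quad h=2^{N\mathsf h(\tau)+o(N)},\quad V(T)=2^{-N\mathsf v(\tau)+o(N)},\quad D(T)=2^{-N\mathsf d(\tau)+o(N)}.$$

Define

$$\mathsf a=\mathsf v-\mathsf h,\qquad\mathsf c(\tau)=\tau-\mathsf v(\tau)+2\mathsf d(\tau),\qquad\mathsf h^*(\tau)=\max_{\tau'\le\tau}\mathsf h(\tau').$$

Here $\mathsf a$ is the exponent of the amplitude $hV$. Call grid points $\tau_1<\dots<\tau_l$ a *chain* if $\mathsf h(\tau_i)<\mathsf h(\tau_j)$ and $\mathsf a(\tau_j)<\mathsf c(\tau_i)$ whenever $i<j$.

**Proposition 12.** *The following hold.*

*(P1) The functions $\mathsf v,\mathsf d$ are non-decreasing, $\tau/2\le\mathsf h(\tau)\le\mathsf v(\tau)\le\beta\tau$, and $0\le\mathsf d(\tau)\le\tau/2$.*

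*(P2) Every chain has length $l\le d/2$.*

*(P3) If a chain has length $l=d/2$, then every grid point $\tau\ge\tau_l$ satisfies*

$$\mathsf d(\tau)\ge\min\big\{\mathsf v(\tau)-\mathsf h^*(\tau),\ \mathsf c(\tau_1),\dots,\mathsf c(\tau_l)\big\}.$$

**Proof.** Since $X$ is bounded, $h\|p_2\|\lesssim1$, so $\mathsf h\le\mathsf v$. The rest of (P1) follows from (11) and the bounds already given for $h$, $V$ and $D$. In particular,

$$\mathsf a(\tau)\le(\beta-\tfrac12)\tau<(1-\beta)\tau\le\mathsf c(\tau).\tag{12}$$

*Proof of (P2).* Use the index $i$ for objects attached to $\tau_i$. Choose $\theta^i\in E_i$ independently and uniformly, and evaluate $p_a^i,q_a^i$ at $\theta^i$. Then

$$h_j\langle q_a^i,p_b^j\rangle+h_i\langle p_a^i,q_b^j\rangle=\iint K(\theta^i+s,\theta^j+s')\,d\mu_a^i(s)\,d\mu_b^j(s').\tag{13}$$

The measures have total variation at most $4$. For $i\le j$, the expected absolute value of (13) is therefore at most $2^{o(N)}D(T_i)^2/T_i$. This uses the first bound of Proposition 9 if $i=j$, and the second if $i<j$. By Markov's inequality, we can fix the $\theta^i$ so that these finitely many bounds hold simultaneously.

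Consider the $2l\times2l$ matrix $S$ with entries $S_{ab}^{ij}=\langle q_a^i/V_i,\,p_b^j/V_j\rangle$. All entries have modulus at most $2^{o(N)}$. For $i<j$, (13) gives

$$|S_{ab}^{ij}|\le2^{o(N)}\Big(2^{N(\mathsf h(\tau_i)-\mathsf h(\tau_j))}+2^{N(\mathsf a(\tau_j)-\mathsf c(\tau_i))}\Big),$$

which is exponentially small in $N$. By (12) and (13), so is $S_{ab}^{ii}+S_{ba}^{ii}$. On the other hand, $S_{12}^{ii}=\|p_2^i\|^2/V_i^2\ge2^{-o(N)}$.

Up to exponentially small errors, $S$ is thus block triangular with skew-symmetric diagonal blocks of determinant at least $2^{-o(N)}$. Hence $|\det S|\ge2^{-o(N)}$. Since $S$ has rank at most $d$, we get $2l\le d$.

*Proof of (P3).* If $2l=d$, the matrix $R$ with rows $q_a^i/V_i$ is square. Both factors of $S$ have entries bounded by $2^{o(N)}$. So $|\det R|\ge2^{-o(N)}$ and $\|R^{-1}\|\le2^{o(N)}$.

Suppose that the claimed inequality fails at $\tau$. Then $\mathsf d(\tau)<\tau/4$. Since $D(T)\le2^{o(N)}D(2T)$, we have $\|X\|=2^{-N\mathsf d(\tau)+o(N)}$ on the set $E$ attached to $\tau$. Include a further independent uniform point $\theta\in E$ in the random choice above. Proposition 9 lets us also require

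$$\big|\langle q_a^i,X(\theta)\rangle+h_i\langle p_a^i,U(\theta)\rangle\big|\le2^{o(N)}D(T_i)^2/T_i.$$

It follows that

$$\Big|\Big\langle\frac{q_a^i}{V_i},\frac{X(\theta)}{\|X(\theta)\|}\Big\rangle\Big|\le2^{o(N)}\Big(2^{N(\mathsf d(\tau)-\mathsf c(\tau_i))}+2^{N(\mathsf d(\tau)-\mathsf v(\tau)+\mathsf h(\tau_i))}\Big).$$

Thus $R$ maps a unit vector to an exponentially small one, contradicting the bound on $R^{-1}$. ∎

Proposition 12 holds for every $\rho>1$. The next result contradicts it, and so completes the proof of Theorem 2.

## Appendix E. Auxiliary lemma

**Proposition 13.** *Let $d\ge8$ and $1/2<\beta<\beta_d$. If $\rho>1$ is sufficiently close to $1$, no functions on $\mathcal G$ satisfy (P1)–(P3).*

**Proof.** By (3) and compactness, there is $\Lambda>1$ with

$$\Lambda(\beta-\lambda/2)\Gamma_d(\lambda)\le1-\beta\qquad(1\le\lambda\le2\beta).\tag{14}$$

For even $d=2m$, we may also arrange that, for all $x\in[0,\beta]$,

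$$\Lambda x(2\beta-2x)^{m-2}\le1-\beta,\qquad\Lambda x(2\beta-2x)^{m-1}\le1-\beta+2x.\tag{15}$$

Indeed, both inequalities are strict for $\Lambda=1$: use (3) if $2\beta-2x\ge1$, and use (4) with $m\ge4$ otherwise. The constant $\Lambda$ does not depend on $\rho$.

**Stages.** Suppose that such functions exist. Let $1=\tau_0<\tau_1<\cdots$ be the grid points at which $\mathsf h$ exceeds all its earlier values. There are infinitely many, since $\mathsf h(\tau)\ge\tau/2$. Stage $j$ runs from $\tau_j$ to $\hat\tau_j=\tau_{j+1}/\rho$. Put

$$\lambda_j=\hat\tau_j/\tau_j,\qquad\sigma_j=\mathsf a(\tau_j)/\tau_j,\qquad c_j=\min_{\tau\ge\hat\tau_j}\mathsf c(\tau).$$

The sequence $c_j$ is non-decreasing. From (P1) and

$$\hat\tau_j/2\le\mathsf h(\hat\tau_j)\le\mathsf h(\tau_j)\le(\beta-\sigma_j)\tau_j,$$

we obtain

$$1\le\lambda_j\le2\beta-2\sigma_j,\qquad(1-\beta)\hat\tau_j\le c_j\le2\hat\tau_j.\tag{16}$$

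**A sorted list.** Begin with an empty list. At stage $j$, delete the last entry that is at most $\mathsf a(\tau_j)$, if there is one, and then append $c_j$. The list stays sorted.

It has the following invariant. If $c_k$ is the $i$-th entry from the end, then at least $i-1$ completed stages $j>k$ have $\mathsf a(\tau_j)<c_k$. Indeed, a surviving entry moves one place further from the end only when it exceeds $\mathsf a(\tau_j)$.

Consider the first entry $c_k$ of a list of length $l$. The point $\hat\tau_k$ and the starting points of those $l-1$ stages form a chain on which $\mathsf c\ge c_k$. By (P2), $l\le d/2$. The length never decreases, so it is eventually constant, and we consider only stages after that point.

Write $C_1\le\dots\le C_l$ for the list before stage $j$. Each entry lies in $(0,2\tau_j]$, and the stage deletes an entry of size at most $\sigma_j\tau_j$. In each case below, we find a bounded positive quantity that grows geometrically, which is a contradiction.

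**Case 1: $2l<d$.** Then $\lambda^{l-1}\le\Gamma_d(\lambda)$ for $\lambda\ge1$. Let $\Psi_j=\prod_{i=1}^l(C_i/\tau_j)$. By (14) and (16),

$$\frac{\Psi_{j+1}}{\Psi_j}\ge\rho^{-l}\,\frac{1-\beta}{\sigma_j\lambda_j^{l-1}}\ge\rho^{-m}\Lambda,$$

which exceeds $1$ for $\rho$ close to $1$.

**Case 2: $2l=d$.** Now $l=m$. Write $\lambda=\lambda_j$ and $\sigma=\sigma_j$, and let $C_1'$ be the first entry after stage $j$. Put $x=C_1/\tau_j$ and $x'=C_1'/\hat\tau_j$. By (16), $x\le\sigma\le\beta-\frac12$ and $x'/\rho\le\beta-\frac12$. Also set

$$z=(2\beta-2x)/\lambda\in[1,3/2].$$

We first show that

$$c_j/\hat\tau_j\ge\begin{cases}1-\beta+2x',&\text{if the first entry survives},\\ \min\{1-\beta+2x',\ 1-z/2\},&\text{if it is deleted}.\end{cases}\tag{17}$$

The chain attached to $C_1'$ has length $m$ and ends no later than $\tau_j$. By (P3),

$$\mathsf d(\tau)\ge\min\{\mathsf v(\tau)-\mathsf h^*(\tau),\,C_1'\}\qquad(\tau\ge\tau_j).$$

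Since stage $j+1$ deletes an entry, $\mathsf a(\tau_{j+1})\ge C_1'$. Thus $\mathsf d\ge C_1'$ at $\tau_{j+1}$, and hence at all later points. At any $\tau\ge\hat\tau_j$ with $\mathsf d(\tau)\ge C_1'$, we have $\mathsf c(\tau)\ge(1-\beta+2x')\hat\tau_j$.

It remains to consider $\tau=\hat\tau_j$ when $\mathsf d(\hat\tau_j)<C_1'$. Then

$$C_1'>\mathsf d(\hat\tau_j)\ge\mathsf v(\hat\tau_j)-\mathsf h(\tau_j)\ge\mathsf a(\tau_j)\ge C_1,$$

so the first entry was deleted. Moreover,

$$\mathsf c(\hat\tau_j)\ge\hat\tau_j+\mathsf v(\hat\tau_j)-2\mathsf h(\tau_j)\ge\hat\tau_j-\mathsf h(\tau_j)\ge(1-z/2)\hat\tau_j.$$

This proves (17).

Now take $\Psi_j=(\beta-C_1/\tau_j)^{1-m}\prod_{i=2}^m(C_i/\tau_j)$, which is bounded and positive. Let $C_*$ be the entry that leaves positions $2,\dots,m$ during stage $j$. Then

$$\frac{\Psi_{j+1}}{\Psi_j}=\Big(\frac{\beta-x'}{\rho\beta-x'}\Big)^{m-1}\Theta,\qquad\Theta=\Big(\frac{\beta-x}{\beta-x'}\Big)^{m-1}\frac{c_j}{C_*\lambda^{m-1}}.$$

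Since $\rho\beta-x'\ge1/2$, the first factor tends to $1$ uniformly as $\rho\downarrow1$. It suffices to prove $\Theta\ge\Lambda$.

*If the first entry is deleted*, then $C_*=C_1'$ and

$$\Theta=\frac{z^{m-1}\,c_j/\hat\tau_j}{x'(2\beta-2x')^{m-1}}.$$

If $c_j/\hat\tau_j\ge1-\beta+2x'$, the second inequality of (15) gives $\Theta\ge\Lambda$. Otherwise, by (17), the numerator is at least $z^3(1-z/2)$, which is at least $1/2$ on $[1,3/2]$. By the first inequality of (15), the denominator is at most $2\beta(1-\beta)/\Lambda\le1/(2\Lambda)$. Again $\Theta\ge\Lambda$.

*If the first entry survives*, then $x'=x/\lambda$ and $C_*\le\sigma\tau_j$. By (17),

$$\Theta\ge f(x):=\Big(\frac{\beta-x}{\beta-x/\lambda}\Big)^{m-1}\frac{1-\beta+2x/\lambda}{\sigma\lambda^{m-2}}.$$

The function $\log f$ is concave on $[0,\sigma]$, because the second derivative of $\log\frac{\beta-x}{\beta-x/\lambda}$ is $(\lambda\beta-x)^{-2}-(\beta-x)^{-2}\le0$. So we need only check the endpoints. By (15) and (16), $f(0)\ge\Lambda$. With $y=\sigma/\lambda$, the same inequalities give

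$$f(\sigma)=\Big(\frac{2\beta-2\sigma}\lambda\Big)^{m-1}\frac{1-\beta+2y}{y(2\beta-2y)^{m-1}}\ge\Lambda.$$

Hence $\Theta\ge\Lambda$ in all cases. For $\rho$ close to $1$, the bounded sequence $\Psi_j$ grows geometrically, a contradiction. ∎
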